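# A Cover–Hart inequality for the condensed nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart's condensed nearest neighbor rule (1968) sweeps repeatedly through the sample and stores every example that the previously stored ones misclassify. We give distribution-free bounds on its risk and its memory. For every distribution on a $d$-dimensional normed space, with Bayes risk $R^*$, the risk is asymptotically at most $C^dR^*$ and the stored fraction of the sample is at most $C^dR^*\ln(e/R^*)$, almost surely. In particular, on every noiseless problem the rule is strongly Bayes consistent and stores $o(n)$ examples.

Both bounds have the optimal order in $R^*$. The constant in the risk bound must be exponential in $d$, and in Hilbert space the rule can be inconsistent even without noise.

## 1. Introduction

A year after Cover and Hart [6] bounded the asymptotic risk of the 1-nearest-neighbor (1-NN) rule by twice the Bayes risk, Hart [16] proposed a way to use that rule without keeping the whole sample. His *condensed nearest neighbor* rule (CNN) cycles through the examples and stores those that the current store misclassifies, until none is left. It is the ancestor of a large family of prototype selection methods.

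Hart left open how large the store becomes and how much accuracy is lost. To our knowledge, neither question has had a distribution-free answer. It was not even known whether CNN is consistent in $\mathbb R^d$ when the label is an arbitrary measurable function of the instance. We answer both questions, up to factors that depend only on the dimension.

**Main results.** We prove the following.

1. In every finite-dimensional normed space, and for every distribution, the asymptotic risk of CNN is $O(R^*)$ and the stored fraction is $O(R^*\ln(e/R^*))$ (Theorem 3.1). On noiseless problems, CNN, Gates's reduced rule [9] and the minimum consistent subset are therefore all strongly Bayes consistent (Corollary 3.3).
2. The logarithm in the storage bound is necessary already on the line. The constant in the risk bound, which is $2$ for 1-NN in every dimension, is exponential in the dimension for CNN (Theorem 4.1).

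Our starting point is the analysis of OptiNet by Hanneke, Kontorovich, Sabato and Weiss [14]. They obtain consistency without any differentiation theorem. They approximate the Bayes classifier at a fixed scale $\gamma$, observe that a $\gamma$-net of the sample has $o(n)$ points, and apply a compression bound that tolerates any sublinear size.

OptiNet is designed to store a net and to outvote the examples on which the approximation fails. CNN instead stores such examples, and each of them can set off further insertions over many passes. Our main task is to control these insertions. We do this with a partition of space determined by the exceptional examples, and a supermartingale that tracks what the algorithm has learned about the examples it has not stored.

**Related work.** Stone [18] extended the Cover–Hart inequality to all distributions on $\mathbb R^d$. Condensing heuristics are surveyed in [7, Chapter 19]. Finding a smallest consistent subset is NP-hard [19]. Worst-case size guarantees are known for a net-based algorithm [11] and for some later heuristics [8]. For CNN itself, Christiansen [5] bounded the size of the store through the perceptron mistake bound. This requires a margin, which general distributions lack even in the absence of noise.

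The closest statistical result is due to Gottlieb, Sharabi and Weiss [12]. They use sublinear compression to prove consistency of a different, weighted condensing rule. Their theorem covers separable metric spaces, but assumes an atomless marginal and noiseless, countably piecewise continuous labels.

Compression bounds [17], including those for stable schemes [3, 13], control the risk in terms of the observed size of the store. They do not bound that size. Moreover, by Theorem 4.1(i), a risk bound proportional to the stored fraction cannot give $O(R^*)$.

Our partition adapts the ideas behind approximate Voronoi diagrams [2, 15], together with Stone's cones [18]. The failure of ordinary nearest neighbor rules in infinite dimension is discussed in [4].

**Paper outline.** Section 2 fixes notation. Section 3 proves the upper bounds, with one geometric lemma deferred to Appendix A. Section 4 proves the lower bounds, and Section 5 lists remaining questions.

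## 2. Definitions and Notation

The instance space $\mathcal X$ is a real normed space of dimension $d\ge1$, and the label set $\mathcal Y$ is countable. The examples $Z_i=(X_i,Y_i)$ are drawn independently from a Borel probability measure $\bar\mu$ on $\mathcal X\times\mathcal Y$. The risk of a classifier is $\operatorname{err}(h)=\bar\mu\{(x,y):h(x)\ne y\}$. The Bayes risk $R^*$ is its infimum over measurable classifiers. The problem is *noiseless* if $R^*=0$.

A *store* $P$ is a finite list of labeled points, called *prototypes*. A point $x$ is *served* by its nearest prototype, with ties going to the one stored most recently, and $h_P(x)$ is the label of that prototype. The empty store misclassifies everything. We use the following observation repeatedly:

$$\text{as prototypes are appended, the set served by a given prototype can only shrink.}\tag{2.1}$$

A subset of the sample is *consistent* if its 1-NN classifier labels the whole sample correctly. We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$, and read $0\ln(e/0)$ as $0$.

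## 3. Risk and storage in finite dimension

> **Algorithm 1 (CNN [16]).**
> **Input:** $Z_1,\dots,Z_n$.
> 1. Let $P$ be empty.
> 2. For $i=1,\dots,n$: if example $i$ is not yet stored and $P$ misclassifies it, append it to $P$.
> 3. If the pass in line 2 appended anything, repeat it. Otherwise return $h_P$.

Let $\hat h_n$ be the output and $M_n$ the final number of prototypes.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $d$-dimensional normed space and every $\bar\mu$, almost surely*

$$\limsup_{n\to\infty}\operatorname{err}(\hat h_n)\le C^dR^*,\qquad \limsup_{n\to\infty}\frac{M_n}{n}\le C^dR^*\ln\frac e{R^*}.$$

**Remark 3.2.** Our convention on ties matters only if the same instance can occur with two labels. If this almost surely does not happen, as in atomless or noiseless problems, the theorem also holds with ties going to the smallest index. The proof uses the convention only through (2.1) and in Lemma 3.7(a), and both remain valid.

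Gates's rule [9] deletes prototypes from Hart's store as long as the store remains consistent. The next result covers this rule and the minimum consistent subset.

**Corollary 3.3.** *Suppose that $R^*=0$, and break ties by smallest index. Every rule that outputs a consistent subset of at most $M_n$ examples has risk tending to $0$ almost surely.*

*Proof.* We use the compression argument of [17], at sublinear size as in [14]. Given $\varepsilon>0$, choose $\alpha\in(0,1/2]$ with $\alpha\ln(e/\alpha)\le\varepsilon/4$. There are at most $(e/\alpha)^{\alpha n}$ index sets of size at most $\alpha n$. Each is consistent and has risk above $\varepsilon$ with probability at most $e^{-\varepsilon n/2}$. The union bound gives $e^{-\varepsilon n/4}$, which is summable. By Theorem 3.1, almost surely $M_n\le\alpha n$ for all large $n$. ∎

### 3.1. Reduction to a finite-sample bound

A *margin system* consists of disjoint Borel sets $A_1,\dots,A_J$, called *cells*, and labels $y_1,\dots,y_J$, such that

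$$\operatorname{diam}A_j<\operatorname{dist}(A_j,A_l)\qquad\text{whenever }y_j\ne y_l.$$

Put $G=\bigcup_jA_j\times\{y_j\}$. An example is *good* if it lies in $G$, and *bad* otherwise.

**Lemma 3.4.** *For every $\eta\in(R^*,1]$ there is a margin system with $\bar\mu(G)>1-\eta$.*

*Proof.* Take a classifier $h$ with $\operatorname{err}(h)<\eta$. By inner regularity, there are compact sets $K_y\subseteq h^{-1}(y)$, for finitely many labels $y$, with $\sum_y\bar\mu(K_y\times\{y\})>1-\eta$. Their pairwise distances are at least some $\gamma>0$. Partition each $K_y$ into the Voronoi cells of a finite $\gamma/3$-net, and give these cells the label $y$. ∎

Throughout this section, $\kappa=2000^d$.

**Proposition 3.5.** *Fix a margin system with $J$ cells and $\bar\mu(G)>0$, and fix $\delta\in(0,1)$. Let $q$ be the number of bad examples, or $1$ if there are none, and put $J'=J+\ln(3/\delta)$. With probability at least $1-\delta$,*

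$$M_n\le66\kappa q\ln(en/q)+22J',\tag{3.1}$$

$$\operatorname{err}(\hat h_n)\le1-\bar\mu(G)+(536\kappa)^2\,\frac{q+J'}n.\tag{3.2}$$

*Proof of Theorem 3.1.* Since $\mathcal Y$ is countable, $R^*<1$. Apply the proposition to the system from Lemma 3.4, with $\delta=n^{-2}$. By the Borel–Cantelli lemma, almost surely both bounds hold for all large $n$. Also $J'/n\to0$, and almost surely $q/n\to1-\bar\mu(G)<\eta$. The function $u\ln(e/u)$ is continuous and increasing on $[0,1]$. Letting $\eta$ decrease to $R^*$ along a sequence gives the theorem. ∎

The rest of the section proves Proposition 3.5. We condition on the indices and values of the bad examples. The $m$ good examples are then independent with law $\nu=\bar\mu(\cdot\mid G)$, and $q+m\le n+1$. A good example is determined by its instance, so we identify $G$ with $\bigcup_jA_j$.

Let $B$ be the set of bad instances, or an arbitrary singleton if there are none. Thus $1\le|B|\le q$. Write $r(x)=\operatorname{dist}(x,B)$.

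### 3.2. Regions and tests

The following lemma is the only place where the dimension enters. It is proved in Appendix A.

**Lemma 3.6.** *There are a partition of $\mathcal X\setminus B$ into at most $\kappa|B|$ Borel sets, called regions, and a Borel function $\varphi:\mathcal X\setminus B\to[0,\infty)$, with the following properties.*

1. *If $x,x'$ lie in the same region and $\varphi(x)\le\varphi(x')$, then $\|x'-x\|<r(x')$.*
2. *For every $b\in B$ and every finite $S\subset\mathcal X$, at most $\kappa$ regions both meet $S$ and contain a point $x$ with $\|x-b\|\le\operatorname{dist}(x,S)$.*

A cell or region is *occupied* if it contains a good prototype. If $x\in G$ is misclassified and its cell is occupied, then $x$ is served by a bad prototype. Indeed, all good prototypes with the wrong label are farther away than the one in its cell.

Call $x\in G$ *safe* if its cell is occupied and some prototype is at distance less than $r(x)$ from it. Safe points are correctly classified, and they remain safe.

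Run the algorithm for exactly $n+1$ passes, that is, for $T=n(n+1)$ steps. The output is unchanged, and the last pass appends nothing. A step is a *test* if it visits a good example that is not yet stored.

Let $\mathcal F_t$ record which examples were stored at which steps before $t$, together with their values. Let $E_t\subseteq G$ be the set misclassified just before step $t$. For a good index $i$, put

$$D_i(t)=\bigcup\{E_u: u<t\text{ is a test of index }i\}.$$

Given $\mathcal F_t$, the unstored good examples are independent, and $X_i$ has law $\nu(\cdot\mid G\setminus D_i(t))$. This follows by induction on $t$. A test asks whether one example lies in an $\mathcal F_t$-measurable set, and reveals its value only if it does. The other steps reveal nothing.

If step $t$ tests index $i$, put $N_t=E_t\setminus D_i(t)$. At other steps put $N_t=\emptyset$. A test stores its example exactly when $X_i\in N_t$, and we then call it a *hit*. For Borel $A\subseteq N_t$,

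$$\mathbb P(X_i\in A\mid\mathcal F_t)=\frac{\nu(A)}{1-\nu(D_i(t))}\ge\nu(A).\tag{3.3}$$

Define

$$k_t(x)=\#\{u<t:x\in N_u\}=\#\{i:x\in D_i(t)\}.$$

Note that $k_t+1\le n$ on $N_t$.

Let $N_t^1$ consist of the points of $N_t\setminus B$ whose cell and region are both occupied, and let $N_t^0=N_t\setminus N_t^1$. Divide $N_t^1$ into *pieces* by grouping together the points that have the same region and the same serving prototype. That prototype is bad, and we call it the *owner* of the piece.

A bad prototype is *fresh* at step $t$ if it was stored fewer than $n$ steps earlier. Its *age* is the number of tests strictly between its storage and step $t$. It is fresh during at most $m$ tests, at which its ages are $0,1,2,\dots$ in turn.

**Lemma 3.7.**

- (a) *In total, at most $J+2\kappa q$ hits fall in the sets $N_t^0$.*
- (b) *At each test, every owner is fresh and owns at most $\kappa$ pieces. If its age is $a$, then $k_t\ge a$ on these pieces.*
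- (c) *A hit at a point $x$ of a piece $W$ makes every $x'\in W$ with $\varphi(x')\ge\varphi(x)$ safe.*

*Proof.* (a) At most $J+\kappa q$ hits occupy a new cell or region. Any other hit in $N_t^0$ is at a point $x\in B$ whose cell is occupied. Either it is the first prototype located at $x$, or $x$ was served by a bad prototype located at $x$. By the convention on ties, such a prototype never serves $x$ again. Each alternative therefore occurs at most $q$ times. In the setting of Remark 3.2, the second does not occur at all.

(b) Suppose that step $t$ tests index $i$, and that $x\in N_t^1$ is served by a bad prototype stored at step $t_0$. By (2.1), $x\in E_u$ for all $t_0<u\le t$. If $t_0<t-n$, then step $t-n$ was a test of index $i$, so $x\in D_i(t)$, a contradiction. Also $t_0\ne t-n$, because $i$ is good. Hence the prototype is fresh.

The tests between $t_0$ and $t$ thus concern distinct indices, and each contributes to $k_t(x)$. The bound on the number of pieces is Lemma 3.6(2), with $S$ the set of prototype locations.

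(c) The cell of $x'$ is occupied, and $\|x'-x\|<r(x')$ by Lemma 3.6(1). ∎

### 3.3. A potential inequality

Let $f:\{0,\dots,n\}\to[0,\infty)$ be nondecreasing, and let $U_t\subseteq G$ be the set of points that are not safe just before step $t$. Define

$$\Phi_t=\int_{U_t}f(k_t)\,d\nu.$$

A test increases this potential on $N_t$, but a hit removes part of it for good. To measure the loss, put $\ell_t=1$ on $N_t^0$, and for $x$ in a piece $W$ put

$$\ell_t(x)=\int_{\{x'\in W:\ \varphi(x')\ge\varphi(x)\}}f(k_t(x'))\,d\nu(x').$$

Finally, let

$$\Delta_t=\int_{N_t}\Big[f(k_t+1)-f(k_t)-\tfrac12\min(1,\ell_t)\Big]d\nu.\tag{3.4}$$

**Lemma 3.8.** *With probability at least $1-\delta/3$,*

$$\Phi_{T+1}-\sum_{t\le T}\Delta_t\le f(0)+2\kappa q+J'.$$

*Proof.* Let $H_t$ count the hits in the sets $N_u^0$ with $u<t$, and put $g_t=\int_{N_t}[f(k_t+1)-f(k_t)]\,d\nu$. We have $N_t\subseteq U_t$ and $U_{t+1}\subseteq U_t$. By Lemma 3.7(c), at a test of index $i$,

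$$(\Phi_{t+1}-H_{t+1})-(\Phi_t-H_t)\le g_t-\mathbf 1[X_i\in N_t]\,\ell_t(X_i).$$

By (3.3) and the inequality $1-e^{-u}\ge\frac12\min(1,u)$, the exponential of the right-hand side has conditional expectation at most

$$e^{g_t}\Big(1-\int_{N_t}(1-e^{-\ell_t})\,d\nu\Big)\le e^{\Delta_t}.$$

At the other steps, $\Phi_t-H_t$ does not increase and $\Delta_t=0$. Hence $\exp(\Phi_t-H_t-\sum_{u<t}\Delta_u)$ is a supermartingale with initial value $e^{f(0)}$. Apply Markov's inequality and Lemma 3.7(a). ∎

We also need an elementary fact. For a Borel set $W$, let $u(x)=\nu\{x'\in W:\varphi(x')\ge\varphi(x)\}$. Then $\nu\{x\in W:u(x)\le v\}\le v$ for every $v\ge0$. Consequently, for every nonincreasing $\psi\ge0$,

$$\int_W\psi(u(x))\,d\nu(x)\le\int_0^\infty\psi(v)\,dv.\tag{3.5}$$

The same holds with the inequality in the definition of $u$ reversed.

### 3.4. The size of the store

Take $f(k)=(q+k)/4$. Then

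$$\Delta_t=-\tfrac14\nu(N_t)+\tfrac12\int_{N_t^1}(1-\ell_t)_+\,d\nu.$$

On a piece $W$ whose owner has age $a$, Lemma 3.7(b) gives $\ell_t(x)\ge(q+a)u(x)/4$. By (3.5),

$$\int_W(1-\ell_t)_+\,d\nu\le\frac2{q+a}.$$

Put $\Lambda=\sum_t\nu(N_t)$. Summing over all pieces,

$$\sum_t\Delta_t\le-\frac\Lambda4+\kappa q\sum_{a=0}^{m-1}\frac1{q+a}\le-\frac\Lambda4+\kappa q\ln\frac{en}q.$$

Since $\Phi_{T+1}\ge0$, Lemma 3.8 shows that with probability at least $1-\delta/3$,

$$\Lambda\le13\kappa q\ln(en/q)+4J'.\tag{3.6}$$

It remains to compare the number of hits with $\Lambda$. Each index is hit at most once, and $\sum_i\nu(D_i(T+1))=\Lambda$. So at most $2\Lambda$ hits occur at tests with $\nu(D_i(t))>1/2$.

Let $H'$ count the other hits. By (3.3), step $t$ produces such a hit with conditional probability at most $2\nu(N_t)$. Conditioning step by step gives $\mathbb E[2^{H'}e^{-2\Lambda}]\le1$. Thus $H'\le3\Lambda+2\ln(3/\delta)$ with probability at least $1-\delta/3$.

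On this event $M_n\le q+5\Lambda+2J'$. Together with (3.6), this proves (3.1).

### 3.5. The risk

Now take $f(k)=(k+1)^3/(14n^2)$, and write $s=(k_t+1)/n$. On $N_t$ we have

$$s\le1,\qquad f(k_t)=\frac{ns^3}{14},\qquad f(k_t+1)-f(k_t)\le\frac{s^2}2.$$

The integrand in (3.4) is therefore nonpositive wherever $\ell_t\ge1$, and in particular on $N_t^0$.

For a piece $W$, put

$$W'=\{x\in W:\ell_t(x)<1\},\qquad u'(x)=\nu\{x'\in W':\varphi(x')\le\varphi(x)\}.$$

By Fubini's theorem, $\int_{W'}\ell_t\,d\nu\ge\int_{W'}\frac n{14}u's^3\,d\nu$. For $s\in[0,1]$ and $\alpha\ge0$ we have $s^2-\alpha s^3\le\min(1,\alpha^{-2})$, because the left side is positive only when $\alpha s<1$. By (3.5), the contribution of $W$ to $\Delta_t$ is at most

$$\frac12\int_{W'}\Big(s^2-\frac{nu'}{14}s^3\Big)d\nu\le\frac12\int_0^\infty\min\Big(1,\frac{14^2}{n^2v^2}\Big)dv=\frac{14}n.$$

There are at most $\kappa qn$ pieces over the whole run, so $\sum_t\Delta_t\le14\kappa q$. By Lemma 3.8, with probability at least $1-\delta/3$,

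$$\Phi_{T+1}\le17\kappa q+J'.\tag{3.7}$$

Assume that (3.1) and (3.7) both hold, which has probability at least $1-\delta$. Let $E\subseteq G$ be the set misclassified by $\hat h_n$. No point of $E$ is safe. Every unstored good index was tested against the final store during the last pass, so $k_{T+1}\ge n-q-M_n$ on $E$.

If $q+M_n\le n/2$, it follows that $\Phi_{T+1}\ge n\nu(E)/112$. Since $\operatorname{err}(\hat h_n)\le1-\bar\mu(G)+\nu(E)$, inequality (3.7) gives (3.2).

Otherwise, (3.1) and the bound $\ln(en/q)\le2\sqrt{n/q}$ give

$$n/2<134\kappa\sqrt{qn}+22J'.$$

Then $(q+J')/n\ge(536\kappa)^{-2}$, and (3.2) holds trivially. This completes the proof of Proposition 3.5. ∎

## 4. The logarithm and the dependence on dimension are necessary

The risk is always at least $R^*$, so the risk bound has the optimal order in $R^*$. The next theorem addresses the remaining features of Theorem 3.1. All labels in this section are binary.

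**Theorem 4.1.**

- (i) *Let $X$ be uniform on $[0,1]$ and let $Y$ be independent of $X$, with $\mathbb P(Y=1)=\eta\in(0,2^{-12}]$. Then $R^*=\eta$ and*
$$\liminf_n\frac{\mathbb EM_n}n\ge\frac{\eta\ln(1/\eta)}{512}.$$
- (ii) *There is an absolute constant $c>0$ such that, for every sufficiently large $d$, some distribution on Euclidean $\mathbb R^d$ has $R^*\le e^{-cd}$ and $\limsup_n\mathbb E\operatorname{err}(\hat h_n)\ge c/d$.*
- (iii) *Some distribution on $\ell_2$ has $R^*=0$ and $\limsup_n\mathbb E\operatorname{err}(\hat h_n)=1$.*

By (ii) and the reverse Fatou lemma, the best constant in the risk bound of Theorem 3.1 is $e^{\Theta(d)}$.

### 4.1. Storage on the line

We consider only the first pass. Let $P_i$ be the store just before example $i$, let $p_i$ be the probability that this example is then stored, and put $V=\sum_{i\le n}p_i$. Clearly $V\le\mathbb EM_n$.

For $j=i+k$ with $k\ge1$, put $u=1/(4k)$. Let $\mathcal E_{ij}$ be the event that all of the following hold:

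1. $X_i\in[1/4,3/4]$, the store $P_i$ does not predict $1$ at $X_i$, and no prototype of $P_i$ is within $2u$ of $X_i$;
2. $Y_i=1$, $Y_j=0$ and $|X_j-X_i|<u$;
3. no $X_l$ with $i<l<j$ is within $u$ of $X_j$.

On this event, example $i$ is stored and serves $X_j$ at step $j$, so example $j$ is stored. For fixed $j$ the events are disjoint. Hence $V\ge\sum_{i<j\le n}\mathbb P(\mathcal E_{ij})$.

The store $P_i$ predicts $1$ at $X_i$ with probability at most $p_i/(1-\eta)\le2p_i$. Condition 1 therefore has probability at least $1/2-2p_i-V/k$. Given condition 1, the other two hold with probability at least

$$\eta(1-\eta)\,2u\,(1-2u)^{k-1}\ge\frac\eta{8k}.$$

If $V>\sqrt\eta\,n$, then $V/n$ already exceeds the claimed bound. Otherwise, sum over $i\le n/2$ and $4\sqrt\eta\,n\le k\le n/2$ to obtain

$$V\ge\frac\eta8\Big(\frac{\lfloor n/2\rfloor}4-2V\Big)\sum_k\frac1k\ge\frac{\eta n}{128}\Big(\ln\frac1{8\sqrt\eta}-o(1)\Big).$$

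Since $\eta\le2^{-12}$, the logarithm is at least $\frac14\ln(1/\eta)$. This proves (i). ∎

**Remark 4.2.** The number $p_i$ is the expected risk, after $i-1$ examples, of the one-pass version of CNN, known as IB2 [1]. The proof shows that $\limsup_ip_i\ge\eta\ln(1/\eta)/512$. So the one-pass rule has no $O(R^*)$ risk bound even on the line, and the later passes are essential to Theorem 3.1.

### 4.2. Risk in high dimension

By the standard packing bound for the sphere, there is $c_1>0$ such that, for large $d$, the space $\mathbb R^{d-2}$ contains $L=\lceil e^{c_1d}\rceil$ unit vectors $w_1,\dots,w_L$ at pairwise distances at least $1.3$. Let $Y$ be independent of $X$ with $\mathbb P(Y=1)=1/L$, so that $R^*=1/L$. Write $e_n(\mu)$ for the expected risk of CNN when $X\sim\mu$, and put

$$\theta=\frac1{100(1+\ln(L+1))}.$$

The probability measures on $\mathbb R^d$ form a Polish space under weak convergence. By Baire's theorem, it suffices to show that for each $n_0$ the set

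$$\{\mu: e_n(\mu)>\theta\text{ for some }n\ge n_0\}$$

has dense interior.

The function $e_n$ is continuous at every $\mu$ that vanishes on all spheres. Indeed, under such a measure there are almost surely no distance ties, so the misclassification indicator is locally constant in the $n+1$ sample and query instances.

**The construction.** Consider uniform distributions on $Q\ge n_0$ points $z_1,\dots,z_Q$ with distinct first coordinates and distinct pairwise distances. These are dense. Fix one of them and put $n=QL$.

Let $v_0=0$ and $v_l=(0,\frac12,w_l)$ for $l\in[L]$. Define

$$X=z_I+\varepsilon\xi,\qquad \xi=(aU,\,a^{3/2}H,\,0)+v_\tau,$$

where $I,U,H,\tau$ are independent. The *block* $I$ is uniform on $[Q]$, and $U,H$ are uniform on $[0,1]$. The *type* $\tau$ equals $0$ with probability $1/2$ and each $l\in[L]$ with probability $1/(2L)$.

The law $\mu_{a,\varepsilon}$ of $X$ is a finite mixture of uniform laws on planar rectangles, so it vanishes on spheres. As $\varepsilon\to0$ it converges to the chosen uniform distribution. It thus suffices to show that $\liminf_{\varepsilon\to0}e_n(\mu_{a,\varepsilon})>\theta$ for small $a>0$.

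Condition on the block of the query, say block 1. Let $\mathcal E$ be the event that:

- the query has label $0$ and a nonzero type;
- no example of block 1 has the type of the query;
- exactly one example $i_1$ of block 1 has label $1$, and its type is $0$.

Since $n\ge L$ is large,

$$\mathbb P(\mathcal E)\ge\frac14\cdot\frac12\Big(1-\frac3{2n}\Big)^{n-1}\ge\frac1{40}.$$

We work on $\mathcal E$ from now on.

**The first prototype of the block.** Almost surely, all distance comparisons stabilize as $\varepsilon\to0$. Seen from any example of block 1, the outside examples are eventually ordered lexicographically by

$$\big(\|z_I-z_1\|,\ \langle\xi,z_I-z_1\rangle\big).$$

These pairs are almost surely distinct, and they do not involve the vectors $\xi$ of block 1. So all examples of block 1 receive the same prediction until one of them is stored. Since both labels occur there, one of them is eventually stored.

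For small $\varepsilon$, the first such index $i_0$ is therefore determined by the block assignments, the labels, and the vectors $\xi$ outside block 1. Afterwards block 1 is served by its own prototypes. If $i_0\ne i_1$, its next prototype is $i_1$, and every later one is served by $i_1$ at the moment it is stored.

**The core.** Call the type-0 examples of block 1 the *core*. Outside an event whose probability tends to $0$ with $a$, the following statements hold.

- Each core example is closer to all core examples than to all others, and distance comparisons within the core agree with those of the coordinates $U$.
- The query is closer to all core examples than to all others, and among them a larger $H$ means a smaller distance.

For the second statement, rescale by $1/\varepsilon$. The squared distance from the query to core example $j$ is then $5/4+a^{3/2}(H-H_j)+O(a^2)$, where $H$ belongs to the query. Its squared distance to any other example of block 1 is at least $1.69$.

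List the core examples other than $i_1$ in cyclic order of their indices, starting after $i_1$. Call $j$ a *record* if no earlier member $j'$ of the list has $U_{j'}$ between $U_{i_1}$ and $U_j$.

Every core example $j$ stored after $i_1$ is a record. Indeed, by (2.1), it is served by $i_1$ until it is stored, so it is stored at its first visit after $i_1$. Suppose that an earlier $j'$ lay between them. Voronoi cells on the line are intervals, so at its visit $j'$ was either already stored or served by $i_1$, and in the latter case it was then stored. Either way, $j'$ would be a prototype closer to $j$ than $i_1$ is, a contradiction.

Thus all core prototypes belong to the set $\mathcal R$ consisting of $i_0$, $i_1$ and the records. The query is misclassified whenever $H_{i_1}=\max_{j\in\mathcal R}H_j$. Neither $\mathcal E$ nor $\mathcal R$ depends on the variables $H$ of block 1, so this equality has conditional probability $1/|\mathcal R|$.

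The $k$th member of the list is a record with probability $2/(k+1)$. Given $\mathcal E$, the list has expected length at most $L$. Hence $\mathbb E[|\mathcal R|\mid\mathcal E]\le2+2\ln(L+1)$. By Jensen's inequality and Fatou's lemma,

$$\liminf_{\varepsilon\to0}e_n(\mu_{a,\varepsilon})\ge\frac1{80(1+\ln(L+1))}-o(1)\qquad(a\to0).$$

This exceeds $\theta$ for small $a$, which proves (ii). ∎

### 4.3. Hilbert space

We apply Baire's theorem to the distributions on $\ell_2\times\{0,1\}$. Lipschitz functions are dense in $L^1$ of every metric probability space [14, Appendix A]. Hence $R^*$ is the infimum of $\mathbb E|g(X)-Y|$ over Lipschitz $g:\ell_2\to[0,1]$, and is upper semicontinuous. So $\{R^*=0\}$ is a $G_\delta$ set. It contains the distributions supported on finitely many labeled points $(z_j,y_j)$ with distinct positive pairwise distances, and these are dense.

Fix such a distribution, an integer $n_0$, and a small $\alpha\le1/n_0$. It suffices to find, nearby, an open set of distributions with expected risk above $1-\alpha$ at some $n\ge n_0$.

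Replace each atom by a *star*. Its *hub* $(z_j,1-y_j)$ receives a fraction $\alpha/3$ of the mass. The rest is divided equally among $D$ *leaves* $(z_j+\varepsilon e_{jl},y_j)$, where the vectors $e_{jl}$ are orthonormal and orthogonal to all the $z_j$. Choose $n\ge n_0$ so that, with probability above $1-\alpha/3$, the sample contains the hub and a leaf of every star. Then choose $D>3n/\alpha$.

For small $\varepsilon$, all points of a star without prototypes receive the same prediction. They are served by the nearest star that has prototypes, and by its hub if that is stored. A star in which only leaves are stored misclassifies its own hub. On the event above, the final store therefore contains every hub.

Each unsampled leaf is then served by its hub and misclassified, so the expected risk exceeds $1-\alpha$. The distance inequalities used are strict, and they persist when each hub and leaf is replaced by a small ball. The bound therefore holds on a weak neighborhood of this distribution, which proves (iii). ∎

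## 5. Discussion

In a fixed finite dimension, Hart's rule loses at most a constant factor over the Bayes risk. For small $R^*$, its worst-case memory per example is of the order of the binary entropy of $R^*$. No density, margin or regularity of the decision boundary is needed.

The comparison with OptiNet [14] shows what majority voting adds. Both analyses rest on the fact that regular examples call for only a net's worth of prototypes. OptiNet outvotes the exceptional examples and is consistent in every separable metric space. CNN keeps them, and Theorem 4.1 shows that the cost of doing so is exponential in the dimension.

We have not optimized the constant $C$, and the best exponential rate is unknown. We also do not know whether the constant in the storage bound must grow with $d$. Finally, the proof uses the fact that the examples are visited in the order in which they were drawn. It would be interesting to know whether the risk bound survives a data-dependent order.

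## Appendix A. Auxiliary lemma for Section 3

**Proof of Lemma 3.6.** We use the volumetric bound that a ball of radius $R$ is covered by $(1+2R/\rho)^d$ balls of radius $\rho$. We also use two consequences of the triangle inequality. For unit vectors $u,u'$, scalars $\sigma,\sigma'\ge0$ and nonzero vectors $v,w$,

$$\|\sigma u-\sigma'u'\|\le|\sigma-\sigma'|+\min(\sigma,\sigma')\|u-u'\|,\tag{A.1}$$

$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|v\|}.\tag{A.2}$$

For $x\notin B$, define its *cluster* $K(x)=\{b\in B:\|x-b\|\le2r(x)\}$. Call $x$ *remote* if $\operatorname{diam}K(x)\le r(x)/10$, and *close* otherwise.

**Close points.** Enumerate $B$ in farthest-first order [10]: $b_1$ is arbitrary, and $b_j$ maximizes the distance $\lambda_j$ to $\{b_1,\dots,b_{j-1}\}$.

If $x$ is close, then $K(x)$ contains two points at a distance $s\in(r(x)/10,\,4r(x)]$. Take the shortest initial segment of the enumeration that comes within $s/3$ of every point of $B$. The two points have representatives $b_i,b_j$ in this segment. These are distinct and at distance at most $5s/3$. If $i<j$, the minimality of the segment gives $s/3<\lambda_j\le5s/3$. Hence

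$$r(x)>\lambda_j/7\qquad\text{and}\qquad\|x-b_j\|\le2r(x)+s/3\le61\lambda_j.$$

Assign each close point to the least $j\ge2$ with $r(x)>\lambda_j/7$ and $\|x-b_j\|\le61\lambda_j$. Divide the points assigned to $j$ into at most $1709^d$ Borel regions of diameter at most $\lambda_j/7$, and set $\varphi=0$ on them.

Property 1 holds for these regions. If one of them meets $S$, all its points satisfy $\operatorname{dist}(x,S)<r(x)\le\|x-b\|$. So none of them is counted in property 2.

**Remote points.** For remote $x,x'$ we have

$$K(x)\cap K(x')\ne\emptyset\ \text{ and }\ r(x)\le r(x')\quad\Longrightarrow\quad K(x)\subseteq K(x').\tag{A.3}$$

Indeed, $K(x')$ lies within $1.1\,r(x')$ of $x'$, so $K(x)$ lies within $1.2\,r(x')$ of $x'$. Any two clusters of remote points are thus nested or disjoint, and there are at most $2|B|$ of them.

Choose an *anchor* $a_K\in K$ for each such cluster. Divide the unit sphere into at most $41^d$ Borel *direction classes* of diameter at most $1/10$. Two remote points belong to the same region if they have the same cluster $K$ and their directions from $a_K$ lie in the same class. Put $\varphi(x)=\|x-a_K\|$. The total number of regions is at most $(1709^d+2\cdot41^d)|B|\le\kappa|B|$.

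Suppose that $x,x'$ lie in such a region and $\varphi(x)\le\varphi(x')$. By (A.1),

$$\|x'-x\|\le\varphi(x')-0.9\,\varphi(x).$$

The nearest point of $B$ to $x'$ belongs to $K$, and $\operatorname{diam}K\le r(x)/10\le\varphi(x)/10$. Therefore

$$r(x')\ge\varphi(x')-0.1\,\varphi(x).$$

Since $\varphi(x)>0$, property 1 follows.

For property 2, suppose that a region with cluster $K$ contains a point $z\in S$ and a point $x$ with $\|x-b\|\le\operatorname{dist}(x,S)$. Then $\|x-z\|\ge r(x)$, so property 1 forces $\varphi(x)<\varphi(z)$. Applying property 1 again gives $\|x-z\|<r(z)$. Thus $\|z-b\|\le2\|x-z\|<2r(z)$, and so $b\in K$.

Now suppose that two distinct regions of this kind have the same direction class. Both clusters contain $b$, so we may call them $K'\subsetneq K$. Take $x$ as above in the region of $K$, and take $z'\in S$ in the region of $K'$. By (A.3), $r(z')<r(x)$. With $\sigma=\|x-b\|$ and $\sigma'=\|z'-b\|$, this gives

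$$0<\sigma'\le1.1\,r(z')\le1.1\,\sigma.$$

By (A.2), replacing an anchor by $b$ changes each of the two directions by at most $1/5$. The directions of $x-b$ and $z'-b$ therefore differ by at most $1/2$. By (A.1),

$$\|x-z'\|\le|\sigma-\sigma'|+\tfrac12\min(\sigma,\sigma')<\sigma.$$

This contradicts $\sigma\le\operatorname{dist}(x,S)$. So at most one region is counted for each direction class, and property 2 follows. ∎
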